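# An Optimal Data-Driven Bound on Eigenvalues for Avoiding Degeneracy in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biernacki and Castellan gave a non-asymptotic lower confidence bound on the variances of a univariate Gaussian mixture whose components each generate at least two observations. Their bound is of order $n^{-5}$. We construct a bound with the same guarantee in any dimension $d$ and for any minimal component size $m>d$. In their setting it is at least as large as theirs on every sample. When the number of components is correct, it converges to the smallest covariance eigenvalue at rate $n^{-1/2}$, and it is efficient if that eigenvalue is not tied. When the number is too large, we find the best possible order of a valid bound for every $d<m=o(n)$, and the same bound attains it. This order is $n^{-2m/(m-d)}$ for fixed $m$, and a consistent bound exists if and only if $m/\sqrt n\to\infty$.

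*Key words and phrases.* Gaussian mixture, degeneracy, non-asymptotic bound, efficiency, overfitting.

## 1 Introduction

The likelihood of a Gaussian mixture is unbounded, because a component can collapse on an observation [7]. The usual remedies are relative constraints on the variances [11], a deterministic floor tending to zero [20], or a penalty [6]. They give consistent estimates, but they do not tell the user which variances the sample at hand rules out.

Policello [16] assumed instead that each component has generated at least two observations. From this assumption, Biernacki and Castellan [5] derived a random floor which lies below all the true variances with a prescribed probability, and they proved that the resulting maximum likelihood estimator (MLE) is consistent. Their floor tends to zero whatever the true variances are. They noted that it may not be sharp, and they left the multivariate case and spurious maximizers open. To our recollection, a variant using subsamples of size $d+1$ and a $\chi^2_d$ quantile appears in Biernacki's later exposition [4]. We claim no novelty for that device, which also gives a vanishing floor.

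The present work determines how large such a floor can be. We construct a single bound which is valid at every sample size and has the best possible asymptotic behaviour, whether or not the number of components is overestimated.

Several ingredients have a history. Minimizing a functional over a goodness-of-fit neighbourhood is the approach of Donoho [9]. Finite-sample inference for mixtures is developed in [17, 23, 24], and finite-sample validity is reconciled with efficiency, for means and regression, in [3, 8, 18]. Our impossibility result uses the second moment method for a planted cluster. Related detection problems with a known uniform background are treated in [2] and, closest to ours, by Ameen and Hajek [1], whose threshold for a cluster of fixed size on the circle has the exponent we find for $d=1$. Here the background is an unknown mixture whose other components may conceal the cluster. We exclude this with the differential operators of Liu and Moitra [13].

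Section 2 states the problem. Section 3 constructs the bound, establishes its optimality and applies it to the MLE. Section 4 discusses what remains open. Proofs and lemmas are in Appendices A and B.

## 2 Linking component sizes with valid bounds

### 2.1 Mixture model and smallest eigenvalue

Fix $d\ge1$, $g\ge2$ and $\alpha\in(0,1)$. The data $\mathbf X=(X_1,\dots,X_n)$ are i.i.d. in $\mathbb R^d$, with law $P_\theta$ of density
$$f_\theta=\sum_{k=1}^g\pi_k\phi_k,$$
where $\phi_k$ is the density of $\mathcal N(\mu_k,\Sigma_k)$. The space $\Theta$ consists of all parameters with positive weights and positive definite covariances. Its coordinates are $\pi_1,\dots,\pi_{g-1}$, the means and the upper triangular entries of the covariances. We call $\theta$ *regular* if its $g$ Gaussians are distinct, and *redundant* otherwise. A redundant parameter describes a mixture with fewer than $g$ components.

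For a unit vector $u$, define $a_{k,u}$ by $a_{k,u}^\top\theta=u^\top\Sigma_ku$. Degeneracy is governed by the smallest eigenvalue
$$\lambda(\theta)=\min_{k,u}u^\top\Sigma_ku .$$
Let $\dot\ell_\theta$ be the gradient of $\ell_\theta=\log f_\theta$ in $\theta$, and let $\mathcal I(\theta)$ be the Fisher information. For regular $\theta$ this matrix is invertible (Lemma 1), and we put
$$\psi_{\theta,k,u}=a_{k,u}^\top\mathcal I(\theta)^{-1}\dot\ell_\theta,\qquad s_{k,u}^2(\theta)=a_{k,u}^\top\mathcal I(\theta)^{-1}a_{k,u}.$$
We write $P_n$ for the empirical measure, $\chi^2_\nu(p)$ for the $p$-quantile of the $\chi^2_\nu$ law, $\Phi$ for the standard normal distribution function, and $z=\Phi^{-1}(1-\alpha)$.

### 2.2 Conditioning on the latent partition

Let $\mathbf Z$ be the latent labels and $N_k$ the number of observations from component $k$. For an integer $m\ge d+1$ with $gm\le n$, let
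$$\mathcal Z_m=\{\mathbf Z:\ N_k\ge m,\ k=1,\dots,g\}.$$
A statistic $B$ is a *valid bound* if
$$\mathbb P_\theta\big(\lambda(\theta)\ge B\mid\mathcal Z_m\big)\ge1-\alpha\quad\text{for all }\theta\in\Theta .$$
For $d=1$ and $m=2$, Proposition 1 of [5] gives the validity of
$$B_n^*=\frac{\min_{i<j}(X_i-X_j)^2}{2\chi^2_{n-2g+1}\big((1-\alpha)^{1/g}\big)} .$$
The smallest spacing is of order $n^{-2}$ (see [19]), so $B_n^*$ is of order $n^{-5}$.

## 3 An optimal data-driven bound on eigenvalues

### 3.1 Constructing the bound

A *candidate* is a triple $(\theta,k,u)$, where $\theta\in\Theta$ is such that every $n\pi_l$ is an integer at least $m$, $k$ is a label and $u$ is a unit vector. Its *size* is $N=n\pi_k$ and its *variance* is $v=u^\top\Sigma_ku$. The bound will be the smallest variance of a candidate compatible with the data.

Compatibility is measured by the following quantities. The smallest sum of squares of $N$ projected observations is
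$$S_N(u)=\min_{\#H=N}\ \sum_{i\in H}\big(u^\top(X_i-\bar X_H)\big)^2,$$
where $\bar X_H$ is the mean of $(X_i)_{i\in H}$. For a signed measure $\nu$, let
$$\kappa_u(\nu)=\sup_t|\nu\{x:u^\top x\le t\}|,$$
and let $\bar\kappa(\nu)$ be the average of $\kappa_\omega(\nu)$ over uniformly distributed unit vectors $\omega$. To examine the tested component at its own scale, put
$$J_t=\Big\{x:-1\le \frac{u^\top(x-\mu_k)}{\sqrt v}\le t\Big\},\qquad D(\nu)=|\nu(J_1)|+\int_{-1}^1|\nu(J_t)|\,dt .$$
Finally, set
$$\beta=1-\sqrt{1-\alpha},\quad \delta=\frac{\alpha-\beta}n,\quad \alpha_N=\alpha-\beta^{N-1}-\delta,\quad b_n=\sqrt{\frac{2g}n}+\sqrt{\frac{\log(1/\delta)}{2n}} .$$
Note that $\alpha_N\ge(\alpha-\beta)/2>0$. A candidate is *retained* if it satisfies these four conditions.

**(C1)** $S_N(u)\le v\,\chi^2_{N-1}(1-\beta^{N-1})$.

**(C2)** $\kappa_u(P_n-P_\theta)+\bar\kappa(P_n-P_\theta)\le2b_n$.

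**(C3)** If $N\le n^{2/3}$, then $D(P_n-P_\theta)\le(3/\alpha_N)\sqrt{P_\theta(J_1)/n}$.

**(C4)** If $N>n^{2/3}$ and $\theta$ is regular, then, with $\psi=\psi_{\theta,k,u}$ and $s=s_{k,u}(\theta)$,
$$\Phi\Big(\frac{\sqrt n\,P_n\psi}{s}\Big)\le1-\alpha_N+\frac{P_\theta|\psi|^3}{s^3\sqrt n}.$$

We define
$$B_n=\inf\{v:\ (\theta,k,u)\text{ is retained}\}.$$
If no candidate is retained, the infimum is taken over the candidates satisfying (C1). The conditions are Borel, so $B_n$ is universally measurable.

**Proposition 1.** *Let $m\ge d+1$ and $n\ge gm$.*

*(i) The bound $B_n$ is valid. More precisely, $\mathbb P_\theta(\lambda(\theta)\ge B_n\mid\mathbf Z)\ge1-\alpha$ for every $\theta\in\Theta$ and every $\mathbf Z\in\mathcal Z_m$.*

*(ii) Almost surely,*
$$B_n\ge\frac{\min_uS_m(u)}{4(m-1)\log(\sqrt2/\beta)}>0. \tag{1}$$

*(iii) If $d=1$ and $m=2$, then $B_n\ge B_n^*$ for every sample.*

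All propositions are proved in Appendix A.

### 3.2 Reaching the smallest eigenvalue

From now on the data come from a fixed $\theta^0$, and we write $P_0=P_{\theta^0}$ and $\lambda_0=\lambda(\theta^0)$. The integer $m\ge d+1$ may depend on $n$, with $m=o(n)$. Then $\mathbb P(\mathcal Z_m)\to1$, so the limits below are the same with or without conditioning.

**Proposition 2.** *Let $\theta^0$ be regular, and put $\tilde\theta_n=\theta^0+\mathcal I(\theta^0)^{-1}P_n\dot\ell_{\theta^0}$.*

*(i) We have*
$$B_n=W_n+O_P\Big(\frac{\log n}n\Big),\qquad W_n=\min_{k,u}\Big\{a_{k,u}^\top\tilde\theta_n-\frac{z\,s_{k,u}(\theta^0)}{\sqrt n}\Big\}.$$
*In particular $B_n=\lambda_0+O_P(n^{-1/2})$.*

*(ii) Let $(k,u)$ attain $\lambda_0$ and let $s=s_{k,u}(\theta^0)$. Every sequence $B_n'$ of valid bounds satisfies, for all $t>0$,*
$$\limsup_{n\to\infty}\mathbb P\big(B_n'>\lambda_0-t/\sqrt n\big)\le\Phi(t/s-z). \tag{2}$$
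*If $(k,u)$ is unique up to the sign of $u$, then $\sqrt n(B_n-\lambda_0)$ converges in law to $\mathcal N(-zs,s^2)$. In that case $B_n$ attains equality in (2) for all $t>0$, and its coverage probability tends to exactly $1-\alpha$.*

### 3.3 Allowing for too many components

With a spare component, a few nearly coplanar observations might form a group of their own. This limits every valid bound. Put $y_n=\min(1,m^2/n)$ and
$$r_n=\begin{cases}(m/n)^{2m/(m-d)}&\text{if }m\le\log n,\\[1mm] \big(y_n/\log(e/y_n)\big)^2&\text{if }m>\log n .\end{cases}$$

**Proposition 3.** *Let $\theta^0$ be redundant.*

*(i) We have $r_n/B_n=O_P(1)$. If $m/\sqrt n\to\infty$, then $B_n\to\lambda_0$ in probability.*

*(ii) For every $\varepsilon>0$ there is $M$ such that every sequence $B_n'$ of valid bounds satisfies*
$$\limsup_{n\to\infty}\mathbb P(B_n'>Mr_n)\le\alpha+\varepsilon .$$
*Along any subsequence on which $m=O(\sqrt n)$, it also satisfies $\liminf\mathbb P(B_n'\le\lambda_0/2)>0$.*

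**Remarks**

- In the setting of [5], the order $n^{-5}$ is replaced by $\min_k\sigma_k^2+O_P(n^{-1/2})$ when $g$ is correct, and by $n^{-4}$ when $g$ is too large. Neither rate can be improved, and the user need not know which case holds.

- When $g$ is too large, $r_n$ measures the value of the information on the partition. Its order is $n^{-2(d+1)}$ for $m=d+1$, it is $n^{4\gamma-2}/\log^2n$ for $m\asymp n^\gamma$ with $0<\gamma<1/2$, and it is $1$ for $m\ge\sqrt n$.

- The condition $m\ge d+1$ is needed for a polynomial rate. If $1\le m\le d$ and $\theta^0$ is redundant, no valid bound exceeds $e^{-\sqrt n}$ with probability more than $\alpha+o(1)$. To see this, take $\sigma=e^{-\sqrt n}$ in (9) below and in Lemma 4.

### 3.4 Using the bound in maximum likelihood

**Proposition 4.** *Almost surely, the likelihood has a maximizer $\hat\theta_n$ over $\{\theta\in\Theta:\lambda(\theta)\ge B_n\}$. If $\theta^0$ is regular, then $\hat\theta_n\to\theta^0$ in probability, after relabelling. If moreover $\alpha<1/2$, then $\mathbb P(\lambda(\hat\theta_n)>B_n)\to1$, and $\sqrt n(\hat\theta_n-\theta^0)$ converges in law to $\mathcal N(0,\mathcal I(\theta^0)^{-1})$.*

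For regular $\theta^0$ and $\alpha<1/2$, the constraint therefore keeps the efficient root of the likelihood equations. It also removes every spurious maximizer with an eigenvalue below $\lambda_0-\varepsilon$, for any fixed $\varepsilon>0$. Both statements hold with probability tending to one.

## 4 Discussion

A non-asymptotic guarantee does not force the floor on eigenvalues to vanish. When the number of components is correct and the smallest eigenvalue is not tied, the guarantee costs nothing to first order. When there are too many components, the best floor vanishes exactly when the assumed component size is $o(\sqrt n)$.

The gain has a computational price. Unlike $B_n^*$, the bound $B_n$ requires a global non-convex minimization, for which we give no efficient algorithm. Any lower approximation of the infimum remains valid. For instance, the right side of (1) is obtained by sorting when $d=1$, and it already has the optimal order at redundant parameters when $m=O(\log n)$.

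We have not determined the optimal constants in Proposition 3, nor in Proposition 2 when the smallest eigenvalue is tied.

## A Proofs of propositions

Positive constants $c,C$ may depend on $d,g,\alpha,\theta^0$ and may change from line to line. We use four classical inequalities.

- The Kolmogorov distance between a law and the empirical law of $N$ i.i.d. draws exceeds $t$ with probability at most $2e^{-2Nt^2}$ [14]. Its mean is therefore at most $\sqrt{2/N}$.

- Suppose a function of $n$ independent variables changes by at most $1/n$ when one variable changes. Then it exceeds its mean by $t$ with probability at most $e^{-2nt^2}$ [15].

- For independent centred $Y_i$ with $\sum\mathbb EY_i^2=1$, the distribution function of $\sum Y_i$ is uniformly within $\sum\mathbb E|Y_i|^3$ of $\Phi$ [21].

- Let $\mathcal C$ be a suitably measurable Vapnik–Chervonenkis class of sets of $P_0$-measure at most $p\le1$. By [10, Proposition 2.1] and symmetrization,
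$$\mathbb E\sup_{J\in\mathcal C}|(P_n-P_0)(J)|\le C\Big(\sqrt{\frac{p\log(e/p)}n}+\frac{\log(e/p)}n\Big), \tag{3}$$
where $C$ depends only on the dimension of the class. We apply this to half-spaces and slabs.

Since $b_n\asymp\sqrt{\log n/n}$, inequality (3) shows that the event $E_n=\{\sup_\omega\kappa_\omega(P_n-P_0)\le b_n\}$ has probability tending to one. On $E_n$, every retained candidate satisfies
$$\kappa_u(P_\theta-P_0)\le3b_n,\qquad\bar\kappa(P_\theta-P_0)\le3b_n. \tag{4}$$

### Proof of Proposition 1

(i) Condition on $\mathbf Z\in\mathcal Z_m$. Let $\theta_Z$ have the true Gaussians and the weights $N_l/n$, and let $(k,u)$ attain $\lambda(\theta)$. We call $(\theta_Z,k,u)$ the *true candidate*. Its variance is $\lambda(\theta)$, so it suffices to show that it is rejected with probability at most $\alpha$.

The sum of squares of group $k$ in direction $u$ is at least $S_N(u)$, and it is $v$ times a $\chi^2_{N-1}$ variable. Hence (C1) fails with probability at most $\beta^{N-1}$.

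Decomposing $P_n-P_{\theta_Z}$ over the groups gives, for each $\omega$,
$$\mathbb E\,\kappa_\omega(P_n-P_{\theta_Z})\le\sum_l\frac{N_l}n\sqrt{\frac2{N_l}}\le\sqrt{\frac{2g}n}.$$
Changing one observation changes $(\kappa_u+\bar\kappa)/2$ by at most $1/n$. Hence (C2) fails with probability at most $\delta$.

For $|t|\le1$, the variable $P_n(J_t)$ has mean $P_{\theta_Z}(J_t)$ and variance at most $P_{\theta_Z}(J_1)/n$. Thus $\mathbb ED(P_n-P_{\theta_Z})\le3\sqrt{P_{\theta_Z}(J_1)/n}$. By Markov's inequality, (C3) fails with probability at most $\alpha_N$.

For (C4), we check that conditioning on the labels leaves each $\psi(X_i)$ centred. We have $P_{\theta_Z}(\psi\dot\ell_{\theta_Z})=a_{k,u}$, and the weight coordinates of this vector vanish. The score for $\pi_l$ is $(\phi_l-\phi_g)/f_{\theta_Z}$, so $\int\psi\phi_l=\int\psi\phi_g$ for all $l$. Since $P_{\theta_Z}\psi=0$, all these integrals are zero.

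The $\psi(X_i)$ are therefore independent and centred. Their variances sum to $ns^2$ and their third absolute moments sum to $nP_{\theta_Z}|\psi|^3$. By the Berry–Esseen inequality, (C4) fails with probability at most $\alpha_N$.

At most one of (C3) and (C4) applies, and $\beta^{N-1}+\delta+\alpha_N=\alpha$.

(ii) The unbiased variance of $N$ numbers is the average of the unbiased variances of their subsets of size $m$ [5, Lemma 1]. With $\nu=N-1$, condition (C1) thus gives
$$v\ge\frac{\nu}{\chi^2_\nu(1-\beta^\nu)}\cdot\frac{S_m(u)}{m-1}. \tag{5}$$
A $\chi^2_\nu$ variable exceeds $t$ with probability at most $2^{\nu/2}e^{-t/4}$. Hence $\chi^2_\nu(1-\beta^\nu)\le4\nu\log(\sqrt2/\beta)$, which gives the first inequality in (1). The second holds because almost surely no $d+1$ observations lie in a hyperplane.

(iii) For $\nu\ge2$ the $\chi^2_\nu$ density is log-concave, and so is its survival function $\bar F$. As $\bar F(0)=1$, we get $\bar F(\nu t)\le\bar F(t)^\nu$, and this is trivially true for $\nu=1$. Since $\nu\le n-2g+1$ and $1-\beta\le(1-\alpha)^{1/g}$,
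$$\chi^2_\nu(1-\beta^\nu)\le\nu\,\chi^2_\nu(1-\beta)\le\nu\,\chi^2_{n-2g+1}\big((1-\alpha)^{1/g}\big).$$
Insert this in (5) and use $S_2(\pm1)=\min_{i<j}(X_i-X_j)^2/2$. □

### Proof of Proposition 2

(i) By (4) and Lemma 1, on $E_n$ and for large $n$, every retained candidate satisfies $\|\theta-\theta^0\|\le Cb_n$ after relabelling. Relabelling does not affect (C1)–(C4). Candidates in this ball are regular and have $N\asymp n$, so (C4) applies to them and (C3) does not.

Near $\theta^0$, the derivatives of $\ell_\theta(x)$ in $\theta$ up to order three are bounded by a fixed polynomial in $\|x\|$. Taylor's formula and the central limit theorem give, uniformly on the ball,
$$P_n\dot\ell_\theta=\mathcal I(\theta^0)(\tilde\theta_n-\theta)+O_P(b_n^2),\qquad\mathcal I(\theta)=\mathcal I(\theta^0)+O(b_n).$$
Hence $P_n\psi_{\theta,k,u}=a_{k,u}^\top\tilde\theta_n-v+O_P(b_n^2)$. The right side of (C4) is $1-\alpha+O(n^{-1/2})$, and $s_{k,u}(\theta)=s_{k,u}(\theta^0)+O(b_n)$. On the ball, (C4) is therefore equivalent to
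$$v\ge a_{k,u}^\top\tilde\theta_n-\frac{z\,s_{k,u}(\theta^0)}{\sqrt n}+R_n(\theta,k,u),\qquad\sup|R_n|=O_P(b_n^2). \tag{6}$$
Thus all retained candidates have $v\ge W_n-O_P(b_n^2)$.

It remains to exhibit a retained candidate with variance close to $W_n$. Let $(k,u)$ attain $W_n$ and put $v=W_n+Mb_n^2$. Let $\theta$ have weights $N_l/n$ and the true Gaussians, except that
$$\Sigma_k=\Sigma_k^0+(v-u^\top\Sigma_k^0u)\,uu^\top .$$
Then $\theta=\theta^0+O_P(n^{-1/2})$. With probability tending to one, $(\theta,k,u)$ is a candidate in the ball, and it satisfies (C2) because $\sqrt n\,b_n\to\infty$.

The empirical covariance matrix of each latent group is within $O_P(n^{-1/2})$ of its true value, so $S_N(u)/v\le N+O_P(\sqrt N)$. By the central limit theorem, $(\chi^2_{N-1}(1-\beta^{N-1})-N)/\sqrt N\to\infty$. Hence (C1) holds with probability tending to one.

By (6), condition (C4) holds with limiting probability arbitrarily close to one if $M$ is large. This proves (i).

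(ii) Put
$$\theta_n=\theta^0-\frac t{s^2\sqrt n}\,\mathcal I(\theta^0)^{-1}a_{k,u}.$$
Then $\lambda(\theta_n)\le a_{k,u}^\top\theta_n=\lambda_0-t/\sqrt n$ and $\mathbb P_{\theta_n}(\mathcal Z_m)\to1$. By validity, the event in (2) has probability at most $\alpha+o(1)$ under $\theta_n$. By Taylor's formula, the log-likelihood ratio of $\theta_n$ to $\theta^0$ converges under $\theta^0$ to $\mathcal N(-t^2/(2s^2),\,t^2/s^2)$. The Neyman–Pearson lemma now gives (2); see [22, Chapter 15].

Finally, $W_n$ is the minimum over $(l,\omega)$ of $\omega^\top\Sigma_l^0\omega+n^{-1/2}G_n(l,\omega)$, where
$$G_n(l,\omega)=\sqrt n\,a_{l,\omega}^\top(\tilde\theta_n-\theta^0)-z\,s_{l,\omega}(\theta^0).$$
The function $G_n$ is even in $\omega$, and its supremum norm and Lipschitz constant are $O_P(1)$. Under the uniqueness assumption the minimizers converge in probability to $(k,\pm u)$. Hence $\sqrt n(W_n-\lambda_0)=G_n(k,u)+o_P(1)$, which converges in law to $\mathcal N(-zs,s^2)$. □

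### Proof of Proposition 3

(i) The true candidate is redundant, and its size exceeds $n^{2/3}$ with probability tending to one. Only (C1) and (C2) then apply to it, and they fail with probability at most $\beta^{N-1}+\delta\to0$. So with probability tending to one, some candidate is retained and $B_n\le\lambda_0$.

Tightness can be checked along subsequences. We may thus assume that $m/\log n$ is bounded or tends to infinity.

*Case $m=O(\log n)$.* By (1) and Lemma 2, $(m/n)^{2m/(m-d)}/B_n=O_P(1)$. For $m\le\log n$ the numerator is $r_n$. For $\log n<m=O(\log n)$, the numerator and $r_n$ are both of order $(m/n)^2$.

*Case $m/\log n\to\infty$.* Fix $\eta>0$, on which the constants may now depend. Let $w>0$ be deterministic with $w^2\le\lambda_0/(1+\eta)$. Suppose that $E_n$ holds and that a retained candidate has $v\le w^2$.

Consider the image of $P_\theta-P_0$ under $x\mapsto u^\top(x-\mu_k)/\sqrt v$. It is a signed combination of $2g$ Gaussians which contains the term $\pi_k\mathcal N(0,1)$. Its negative terms have variance at least $\lambda_0/v\ge1+\eta$. Lemma 3 gives
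$$c\,\pi_k\le D(P_\theta-P_0). \tag{7}$$
By (4), the right side is at most $6\kappa_u(P_\theta-P_0)\le18b_n$. For large $n$ this forces $N\le n^{2/3}$, so (C3) applies.

Let $\Delta_n$ be the supremum of $|P_n-P_0|$ over slabs of width at most $2w$. These slabs have $P_0$-measure at most $Cw$, and they include the sets $J_t$ for $|t|\le1$. With $D_n=D(P_n-P_\theta)$, we get $P_\theta(J_1)\le D_n+\Delta_n+Cw$. Condition (C3) gives $D_n^2\le C(D_n+\Delta_n+w)/n$, and hence $D_n\le C(1/n+\Delta_n+\sqrt{w/n})$. Since $D(P_\theta-P_0)\le D_n+3\Delta_n$ and $\pi_k\ge m/n$, inequality (7) implies
$$\frac mn\le C\Big(\frac1n+\sqrt{\frac wn}+\Delta_n\Big). \tag{8}$$
This event no longer involves the candidate. Therefore $\mathbb P(B_n<w^2)$ is at most the probability of (8), plus $o(1)$.

Take $\eta=1$ and $w=\varepsilon\sqrt{r_n}=\varepsilon y_n/L$, where $L=\log(e/y_n)$ and $\varepsilon$ is small. We have
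$$\log(e/w)\le L\log(e^2/\varepsilon),\qquad y_n/n\le(m/n)^2,\qquad L\le\log(en)=o(m).$$
By (3) and Markov's inequality, (8) has probability at most $C\sqrt{\varepsilon\log(e^2/\varepsilon)}+o(1)$. This proves $r_n/B_n=O_P(1)$.

If $m/\sqrt n\to\infty$, take $w^2=\lambda_0/(1+\eta)$ with $\eta$ arbitrary. The right side of (8) is $O_P(n^{-1/2})$, so the probability of (8) tends to zero. Thus $B_n\to\lambda_0$ in probability.

(ii) Relabel so that the first two Gaussians of $\theta^0$ coincide, and let $\Lambda$ be the largest eigenvalue of $\Sigma_1^0$. For $0<\sigma\le1/2$, a unit vector $u$ and $\zeta\in[-1,1]$, let $G_{u,\zeta}$ be the image of
$$\mathcal N\big(\zeta u,\ \mathrm{Id}-(1-\sigma^2)uu^\top\big)$$
under $x\mapsto\mu_1^0+(\Sigma_1^0)^{1/2}x$. Its covariance has an eigenvalue at most $\Lambda\sigma^2$.

Define a law $Q_\sigma$ for the sample as follows. Choose $u$, $\zeta$ and a set $H$ of $m$ indices uniformly and independently. Then draw the observations independently, from $G_{u,\zeta}$ on $H$ and from $P_0$ elsewhere. Let $V(\sigma)$ be the variance of $dQ_\sigma/dP_0^n$ under $P_0^n$.

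We first show that validity applies to $Q_\sigma$. For fixed $(u,\zeta)$ and $0<t<1$, the mixture $tG_{u,\zeta}+(1-t)P_0$ has a parameter in $\Theta$, once the two equal components of $P_0$ are merged. Keep $n$ fixed and let $t\to0$. Given $\mathcal Z_m$, the probability that exactly $m$ observations come from $G_{u,\zeta}$ tends to one.

The conditional law of the sample thus converges in total variation to $Q_\sigma$ given $(u,\zeta)$, conditioned on each of the other $g-1$ labels occurring at least $m$ times. This last event has probability $1-o(1)$ as $n\to\infty$, independently of $u,\zeta,\sigma$. Validity and averaging over $(u,\zeta)$ give the first inequality below, and Cauchy–Schwarz then gives the second:
$$Q_\sigma(B_n'>\Lambda\sigma^2)\le\alpha+o(1),\qquad\mathbb P(B_n'>\Lambda\sigma^2)\le\alpha+\sqrt{V(\sigma)}+o(1). \tag{9}$$
Both hold uniformly in $\sigma$. We bound $V$ by Lemma 4, with its constant $A$ and with $p=m/n$.

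*Range $m\le\log n$.* Put $q=p^{d/(m-d)}$. For large $n$ we have $q\le p^{1/\log n}\le1/2$. Take $\sigma=K\sqrt{r_n}=Kpq$ with a constant $K\ge2A$. The first term in Lemma 4 is $O(\log^3n/n)$. Since $p^d=q^{m-d}$, the second term equals
$$\sum_{j=d+1}^m\binom mjA^jK^{d-j}q^{m-j}\le\frac{(2A)^{d+1}}K\sum_{j=0}^m\binom mj2^{-m}=\frac{(2A)^{d+1}}K .$$
So $V(\sigma)\le\varepsilon^2$ for a large fixed $K$ and all large $n$.

*Range $m>\log n$ and $y_n\le y_*$,* where $y_*<1$ is a small constant. Take $\sigma=2A\sqrt{r_n}$. Since $mp=y_n$, the second term in Lemma 4 is at most $\sigma^de^{Ay_n/\sigma}$. Hence
$$V(\sigma)\le\log(1/\sigma)\sum_{j=1}^d(Ay_n)^j+\sigma^d(e/y_n)^{1/2}.$$
The right side is a function of $y_n$ which tends to zero with $y_n$. Choose $y_*$ so that it is at most $\varepsilon^2$, and $\sigma\le1/2$, throughout the range.

*Range $m>\log n$ and $y_n>y_*$.* Here $r_n$ is bounded away from zero, and validity at $\theta^0$ gives $\mathbb P(B_n'>\lambda_0)\le\alpha+o(1)$.

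The three ranges and (9) prove the first assertion.

If $m=O(\sqrt n)$, fix $\sigma\le1/2$ with $\Lambda\sigma^2\le\lambda_0/2$. Lemma 4 shows that $V(\sigma)$ is bounded. By (9) and Cauchy–Schwarz,
$$(1-\alpha-o(1))^2\le Q_\sigma(B_n'\le\lambda_0/2)^2\le(1+V(\sigma))\,\mathbb P(B_n'\le\lambda_0/2),$$
which proves the second assertion. □

### Proof of Proposition 4

For $b>0$, compactify $\{(\mu,\Sigma):\Sigma\succeq b\,\mathrm{Id}\}$ by one point, to which we assign the density zero, and allow zero weights. On the resulting compact parameter space, $f_\theta(x)$ is continuous in $\theta$ and uniformly bounded. The likelihood thus has a maximizer.

A maximizer gives no weight to the added point, since replacing that point by a Gaussian would increase the likelihood. Zero weights can be removed by splitting another component. Taking $b=B_n$ proves existence.

Let $\theta^0$ be regular. By Proposition 2, $\hat\theta_n$ lies with probability tending to one in the compact space associated with $b=\lambda_0/2$. Adding $(B_n-\lambda_0)_+\mathrm{Id}$ to the true covariances gives a feasible parameter which tends to $\theta^0$. Hence
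$$P_n\ell_{\hat\theta_n}\ge P_n\ell_{\theta^0}-o_P(1).$$
For a criterion which is upper semicontinuous and bounded above on a compact space, Wald's theorem [22, Theorem 5.14] states that such an estimator approaches the set of maximizers of $P_0\ell_\theta$. By Jensen's inequality and identifiability (Lemma 1), these maximizers are the relabellings of $\theta^0$.

The derivative bounds used for Proposition 2 give the classical local conclusion. With probability tending to one, the log-likelihood is strictly concave on a fixed ball around $\theta^0$, and it has there a stationary point $\check\theta_n=\tilde\theta_n+O_P(1/n)$. By Proposition 2,
$$\lambda(\check\theta_n)-B_n\ge\frac{z\min_{k,u}s_{k,u}(\theta^0)}{\sqrt n}-O_P\Big(\frac{\log n}n\Big)$$
when $z>0$, that is, when $\alpha<1/2$. So with probability tending to one, $\check\theta_n$ is strictly feasible and equals $\hat\theta_n$. The central limit theorem for $\tilde\theta_n$ concludes the proof. □

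## B Lemmas

The first lemma is a form of classical identifiability results [12, 25]. We include a proof for the distance $\bar\kappa$.

**Lemma 1.** *Distinct Gaussian densities are linearly independent over the polynomials. If $\theta^0$ is regular, then $\mathcal I(\theta^0)$ is invertible. Moreover, there are $c,C>0$ such that every $\theta\in\Theta$ with $\bar\kappa(P_\theta-P_0)\le c$ satisfies, after relabelling,*
$$\|\theta-\theta^0\|\le C\,\bar\kappa(P_\theta-P_0).$$

*Proof.* Suppose $\sum p_k\phi_k=0$ with non-zero polynomials $p_k$ and distinct Gaussians. For almost every $\omega$, the pairs $(\omega^\top\Sigma_k^{-1}\omega,\ \omega^\top\Sigma_k^{-1}\mu_k)$ are distinct and no $t\mapsto p_k(t\omega)$ vanishes identically. One term of $\sum p_k(t\omega)\phi_k(t\omega)$ then dominates as $t\to+\infty$, which is a contradiction.

The derivative $h^\top\dot f_{\theta^0}$ has the form $\sum p_k\phi_k$, where $p_k$ has degree at most two in $x-\mu_k$. If $p_k=0$, its quadratic, linear and constant terms show in turn that the covariance, mean and weight perturbations of component $k$ vanish. So $h^\top\dot f_{\theta^0}\ne0$ for $h\ne0$, and $\mathcal I(\theta^0)$ is invertible.

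A finite signed measure with $\bar\kappa=0$ has zero Fourier transform. Hence $h\mapsto\bar\kappa(h^\top\dot f_{\theta^0}\,dx)$ is a norm. Since $\theta\mapsto f_\theta$ is differentiable in $L^1$, the stated inequality holds near $\theta^0$.

It remains to show that $\bar\kappa(P_{\theta_j}-P_0)\to0$ forces a subsequence of $\theta_j$ to converge to a relabelling of $\theta^0$. Along a subsequence, almost every projection of $P_{\theta_j}$ converges to that of $P_0$. This gives tightness and identifies the limit, so $P_{\theta_j}\to P_0$ weakly.

Along a further subsequence the weights converge. Components with a positive limiting weight are tight, so they may be assumed to converge to Gaussians. These limits are non-degenerate, because $P_0$ has a density. By linear independence, they are the $g$ Gaussians of $\theta^0$, with the same weights. □

**Lemma 2.** *For all $n\ge m\ge d+1$ and $\varepsilon>0$,*
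$$\mathbb P\Big(\min_uS_m(u)\le m\,\varepsilon^2(m/n)^{2m/(m-d)}\Big)\le C\varepsilon .$$

*Proof.* Put $w=\varepsilon(m/n)^{m/(m-d)}$. For large $\tau$, the density $f_{\theta^0}$ is at most $C$ times that of $\mathcal N(0,\tau^2\mathrm{Id})$. At the cost of a factor $C^m$, we may therefore suppose that $m$ given observations follow this law. Their scatter matrix is then distributed as $\tau^2Y^\top Y$, where $Y$ is an $(m-1)\times d$ standard Gaussian matrix.

A unit vector has a coordinate of modulus at least $d^{-1/2}$. So if $\tau^2\|Yu\|^2\le mw^2$ for a unit $u$, some column of $Y$ has squared distance at most $dmw^2/\tau^2$ to the span of the others. This squared distance has law $\chi^2_{m-d}$.

By Chernoff's bound, a $\chi^2_\nu$ variable is at most $\nu t$ with probability at most $(et)^{\nu/2}$. Since $m\le(d+1)(m-d)$, the probability for the given $m$ observations is at most $C^mw^{m-d}$. A union bound over subsets gives
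$$(en/m)^m\,C^mw^{m-d}=(eC)^m\varepsilon^{m-d}\le(C'\varepsilon)^{m-d}.$$
This proves the claim if $C'\varepsilon\le1$, and the claim is trivial otherwise. □

The next lemma shows that wider Gaussians cannot cancel a narrow one, however large their coefficients. The annihilating operators are those used in [13].

**Lemma 3.** *For every integer $R$ and every $\eta>0$, there is $c=c(R,\eta)>0$ with the following property. Let*
$$\nu=a_0\,\mathcal N(0,1)+\sum_{l=1}^Ra_l\,\mathcal N(m_l,v_l),$$
*where $a_0>0$ and $a_l\ge0$ whenever $v_l<1+\eta$. Then*
$$\int_{-1}^1|\nu([-1,t])|\,dt\ge c\,a_0 .$$

*Proof.* Let $\varphi$ be the standard normal density and $\varphi_l$ the density of $\mathcal N(m_l,v_l)$. Put $\delta_l=|1/v_l-1|+|m_l/v_l|$ and
$$T_l=e_0\Big(\frac d{dx}+x\Big)+e_1x+e_2,\qquad(e_0,e_1,e_2)=\frac{(1,\ 1/v_l-1,\ -m_l/v_l)}{1+\delta_l}.$$
For any polynomial $p$,
$$T_l(p\varphi_l)=e_0\,p'\varphi_l,\qquad T_l(p\varphi)=\big(e_0p'+(e_1x+e_2)p\big)\varphi. \tag{10}$$
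Applied to a polynomial times any Gaussian density, $T_l$ raises the degree by at most one.

*Removing the distant terms.* Fix $\gamma>0$, and number the terms with $\delta_l\ge\gamma$ as $1,\dots,r$. Let
$$T=T_r^{2^{r-1}}\cdots T_2^2\,T_1,$$
which is the identity if $r=0$. The first $l-1$ blocks multiply $\varphi_l$ by a polynomial of degree at most $2^{l-1}-1$, and by (10) the next block annihilates the result. Thus $T\varphi_l=0$ for $l\le r$.

The coefficients of each of these operators lie in the compact set
$$|e_0|+|e_1|+|e_2|=1,\qquad|e_1|+|e_2|\ge\gamma/(1+\gamma).$$
For any coefficients in this set, the map $p\mapsto e_0p'+(e_1x+e_2)p$ is injective, as one sees from the leading term. Hence $T\varphi=p_T\varphi$, where the polynomial $p_T$ is non-zero and depends continuously on the coefficients.

Fix a non-zero smooth function $\xi\ge0$ with compact support in $(-1,1)$. With $T^*$ the formal adjoint of $T$, put
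$$h=\frac{T^*(p_T\,\xi)}{\int p_T^2\,\xi\,\varphi}.$$
Then $h$ is supported in $(-1,1)$, $\int h\varphi=1$, and $\int h\varphi_l=0$ for $l\le r$. By compactness, $\|h\|_\infty+\|h'\|_\infty\le K(\gamma)$, where $K(\gamma)$ depends only on $\gamma$ and $R$.

*Keeping the close terms.* Choose $\gamma^-\in(0,\gamma)$, depending only on $\gamma$ and $R$, such that $\delta_l<\gamma^-$ implies $\|\varphi_l-\varphi\|_1\le1/K(\gamma)$. Such terms satisfy $\int h\varphi_l\ge0$.

*Finding a gap.* Set $\gamma_0=\eta/(1+\eta)$ and $\gamma_{i+1}=\gamma_i^-$. One of the $R+1$ intervals $[\gamma_{i+1},\gamma_i)$, $0\le i\le R$, contains no $\delta_l$. Construct $h$ with $\gamma=\gamma_i$ for such an $i$.

Each term which is not removed has $\delta_l<\gamma_{i+1}<\gamma_0$. It therefore has $v_l<1+\eta$, so that $a_l\ge0$, and it also has $\int h\varphi_l\ge0$. Integration by parts gives
$$a_0\le\int h\,d\nu=-\int_{-1}^1h'(t)\,\nu([-1,t])\,dt\le\max_{i\le R}K(\gamma_i)\int_{-1}^1|\nu([-1,t])|\,dt .$$
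□

**Lemma 4.** *Let $V(\sigma)$ be as in the proof of Proposition 3. There is a constant $A=A(\theta^0)$ such that, for $1\le m\le n$, $p=m/n$ and $0<\sigma\le1/2$,*
$$V(\sigma)\le\log(1/\sigma)\sum_{j=1}^d(Amp)^j+\sigma^d\sum_{j=d+1}^m\binom mj\Big(\frac{Ap}\sigma\Big)^j .$$

*Proof.* Take independent copies $(H,u,\zeta)$ and $(H',u',\zeta')$, and put
$$J=\#(H\cap H'),\qquad K=\int\frac{dG_{u,\zeta}}{dP_0}\,\frac{dG_{u',\zeta'}}{dP_0}\,dP_0 .$$
Then $J$ and $K$ are independent, and $1+V(\sigma)=\mathbb EK^J\le\mathbb E(1+K)^J$. A given set of $j$ indices lies in $H'$ with probability at most $p^j$, so $\mathbb E\binom Jj\le\binom mjp^j$. Therefore
$$V(\sigma)\le\sum_{j=1}^m\binom mjp^j\,\mathbb EK^j. \tag{11}$$

Since $f_{\theta^0}\ge\pi_1^0\phi_1$, we may replace $P_0$ in $K$ by its first Gaussian, at the cost of a constant factor. Standardize that Gaussian. With $t=u^\top x$, the density of $G_{u,\zeta}$ relative to it is
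$$\frac1\sigma\exp\Big(\frac{t^2}2-\frac{(t-\zeta)^2}{2\sigma^2}\Big)\le\frac e\sigma\exp\Big(-\frac{(t-\zeta)^2}{4\sigma^2}\Big),$$
because $t^2/2\le(t-\zeta)^2+1$ and $\sigma\le1/2$. The right side is a constant times the $\mathcal N(0,2\sigma^2)$ density at $t-\zeta$.

It follows that $K$ is at most $C$ times the density at $(\zeta,\zeta')$ of a centred bivariate Gaussian with variances $1+2\sigma^2$ and covariance $\rho=u^\top u'$. Since $G_{u',\zeta'}=G_{-u',-\zeta'}$, we may suppose $\rho\ge0$. With $\tau^2=2\sigma^2+1-\rho$, we obtain
$$K\le\frac C\tau\exp\Big(-\frac{(\zeta-\zeta')^2}{4\tau^2}\Big).$$
Integrating over $\zeta$ gives $\mathbb EK^j\le C^j\,\mathbb E\tau^{1-j}$ for $j\ge1$.

If $d=1$, then $\tau=\sqrt2\,\sigma$. If $d\ge2$, the angle $\gamma=\arccos\rho$ lies in $[0,2]$ and has density at most $C\gamma^{d-2}$, and $\tau\ge c(\sigma+\gamma)$. Hence, for $d\ge2$,
$$\mathbb E\tau^{1-j}\le C^j\int_0^2(\sigma+\gamma)^{d-1-j}\,d\gamma .$$
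In every dimension we conclude that $\mathbb EK^j\le A^j\log(1/\sigma)$ for $j\le d$, and $\mathbb EK^j\le A^j\sigma^{d-j}$ for $j>d$. Substitution in (11) proves the lemma. □
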